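# Spectral filters of arbitrary shape under multiplicative measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density $f$ on $\mathbb R_+^d$ from a sample contaminated by multiplicative errors. The known anisotropic procedure selects a box on which the empirical Mellin transform is inverted. We construct an estimator that competes with all spectral filters, of any shape. The benchmark is the risk of the best filter, chosen with knowledge of $f$, when its bandwidth may be perturbed by a factor of at most $e^\delta$. For smooth errors with possibly dependent coordinates, and the Mellin transform developed at $\mathbf 1$, we attain this benchmark up to a constant factor. This holds for every square-integrable density and every sample size, without a remainder term. The factor has order $\min\{n,\log(2/\delta)\}$, which is optimal already for direct observations. A second version has leading constant $1+\varepsilon$ and covers every development point. As consequences, a single estimator matches the best star-shaped cut-off, and attains the linear minimax risk over every class that is stable under $\mathbf x\mapsto\mathbf a\mathbf x^u$, $u\ge1$.

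## 1. Introduction

Let $\mathbf X$ be a random vector in $\mathbb R_+^d=(0,\infty)^d$ with unknown density $f$. We observe independent copies $\mathbf Y_1,\dots,\mathbf Y_n$ of
$$\mathbf Y=\mathbf X\mathbf U=(X_1U_1,\dots,X_dU_d),$$
where $\mathbf U\in\mathbb R_+^d$ is independent of $\mathbf X$ and has a known distribution $g$. The Mellin transform of $\mathbf Y$ is the product of those of $\mathbf X$ and $\mathbf U$. One therefore estimates $f$ by dividing the empirical transform by that of $g$, damping the quotient with a filter $\lambda:\mathbb R^d\to[0,1]$, and inverting. The statistical problem is the choice of $\lambda$.

For direct observations, Watson and Leadbetter [22] found the best filter when $f$ is known. Data-driven methods, with or without additive errors, are usually compared with much smaller families. Stone [19] and Rigollet and Tsybakov [18] match the best bandwidth of a fixed kernel for bounded densities. Comte and Lacour [8] and Lepski and Willer [14] select one bandwidth per coordinate. Ammous, Dedecker and Duval [1] threshold the empirical characteristic function and adapt to linear changes of coordinates, at a logarithmic cost. Closest to our work are the blockwise estimators of Rigollet [17] and Efromovich [10]. They compete with all monotone or blockwise constant filters in one dimension, up to additive remainders.

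For multiplicative errors, Belomestny and Goldenshluger [3] studied the pointwise risk, and Brenner Miguel, Comte and Johannes [5] the global risk. Our starting point is the multivariate paper of Brenner Miguel [4]. There the filter is the indicator of a box, selected by a penalised contrast. The oracle inequality requires a transform of $g$ that decays in product form, a seventh moment, and a bounded weighted density of $\mathbf Y$. However, even for product densities, all boxes can be worse than the best filter by a power of $n$ (Example 2).

We therefore ask how much of the shape of the filter can be learned from the data. The answer is that all of it can, up to an arbitrarily small uncertainty in its overall scale. Write $R_n(\lambda,f)$ for the risk of the filter $\lambda$, and put
$$R_n^\delta(f):=\inf_{\lambda}\ \sup_{1\le u\le e^\delta}R_n\big(\lambda(\cdot/u),f\big),\tag{1}$$
where the infimum runs over all measurable filters. Our main result, Theorem 2, concerns the development point $\mathbf 1$. It gives an estimator with
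$$\mathbb E\|\widehat f-f\|^2\le C\min\{n,\ D\log(2\kappa/\delta)\}\,R_n^\delta(f)\qquad\text{for all $n$ and all $f$ with }\|f\|<\infty .$$
Here $C$ is an absolute constant, and $D$ and $\kappa$ depend only on $d$ and $g$. No smoothness, boundedness or tail condition is imposed on $f$.

Theorem 1 shows that the dependence on $n$ and $\delta$ is optimal. In particular, the unperturbed oracle of [22] cannot be matched within a factor $o(n)$. After taking logarithms, these are statements about additive deconvolution and ordinary density estimation in $\mathbb L^2(\mathbb R^d)$. To our knowledge they are new there too.

The proof treats each ray of the frequency space as a separate univariate problem. The loss is an integral over rays, so no union bound over directions is needed, and the size of the family of filters plays no role. The cost of wrong decisions along a ray is bounded by the contribution of that same ray to $\|f\|^2/n$. This removes the assumptions on $f$.

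Several ingredients are borrowed. Blockwise shrinkage is due to Efromovich and Pinsker [11]; see [7] for inverse problems. Medians over subsamples were used for density estimation in [15] and for U-statistics in [13]. Reconstruction from univariate projections was proposed in [16].

Section 2 introduces the benchmark, relates it to linear minimax risks and states the lower bounds. Section 3 contains the estimator and the oracle inequalities. Section 4 gives examples. Proofs are in the Appendix.

## 2. Minimax theory

Products of vectors are taken componentwise. For $\mathbf z\in\mathbb C^d$ we write $\mathbf x^{\mathbf z}:=\prod_jx_j^{z_j}$, while for a scalar $u$ we put $\mathbf x^u:=(x_1^u,\dots,x_d^u)$. Fix $\mathbf c\in\mathbb R^d$ and let
$$\|h\|^2:=\int_{\mathbb R_+^d}|h(\mathbf x)|^2\mathbf x^{2\mathbf c-\mathbf 1}d\mathbf x .$$
Throughout we assume $\|f\|<\infty$ and $\sigma:=\mathbb E(\mathbf Y^{2\mathbf c-\mathbf 2})<\infty$. For $\mathbf c=\mathbf 1$ we have $\sigma=1$. The letter $C$ denotes positive constants that may change from line to line. They are absolute unless a dependence is indicated.

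### 2.1. The Mellin transform

Let $\mathcal M_{\mathbf c}[f](\mathbf t):=\mathbb E(\mathbf X^{\mathbf c-\mathbf 1+i\mathbf t})$ for $\mathbf t\in\mathbb R^d$, and define $\mathcal M_{\mathbf c}[g]$ and $\mathcal M_{\mathbf c}[f_{\mathbf Y}]$ likewise. The law $g$ need not have a density, so direct observations $\mathbf U\equiv\mathbf 1$ are included. The three transforms are bounded and continuous, and
$$\mathcal M_{\mathbf c}[f_{\mathbf Y}]=\mathcal M_{\mathbf c}[f]\,\mathcal M_{\mathbf c}[g].$$
The transform extends to an isomorphism onto $\mathbb L^2(\mathbb R^d)$ with $\|h\|^2=(2\pi)^{-d}\int|\mathcal M_{\mathbf c}[h]|^2$; see [4].

If $\mathbf c=\mathbf 1$ and $p$ is the density of $\log\mathbf X$, then $\mathcal M_{\mathbf 1}[f]$ is the characteristic function of $p$, and $\|f\|=\|p\|_2$.

### 2.2. Estimation strategy

Put $\widehat{\mathcal M}_{\mathbf c}(\mathbf t):=n^{-1}\sum_{l\le n}\mathbf Y_l^{\mathbf c-\mathbf 1+i\mathbf t}$. A *filter* is a measurable function $\lambda:\mathbb R^d\to[0,1]$, and we write $\lambda_u:=\lambda(\cdot/u)$. Sets are identified with their indicators. If $\mathcal M_{\mathbf c}[g]$ has no zeros, define
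$$b_f(\lambda):=\frac1{(2\pi)^d}\int(1-\lambda)^2|\mathcal M_{\mathbf c}[f]|^2,\qquad \Delta_g(\lambda):=\frac1{(2\pi)^d}\int\frac{\lambda^2}{|\mathcal M_{\mathbf c}[g]|^2}.$$
The estimator $\widehat f_\lambda:=\mathcal M_{\mathbf c}^{-1}[\lambda\widehat{\mathcal M}_{\mathbf c}/\mathcal M_{\mathbf c}[g]]$ has risk
$$R_n(\lambda,f)=\frac1{(2\pi)^d}\int\Big\{(1-\lambda)^2|\mathcal M_{\mathbf c}[f]|^2+\frac{\lambda^2}n\Big(\frac{\sigma}{|\mathcal M_{\mathbf c}[g]|^{2}}-|\mathcal M_{\mathbf c}[f]|^2\Big)\Big\},\tag{2}$$
which is infinite when $\Delta_g(\lambda)=\infty$.

Complex-valued multipliers gain nothing, because projecting onto $[0,1]$ increases neither $|\lambda|$ nor $|1-\lambda|$. Hence the benchmark (1) covers every kernel estimator with every bandwidth matrix.

**Proposition 1.** *For every filter,*
$$R_n(\lambda,f)\le b_f(\lambda)+\frac\sigma n\Delta_g(\lambda)\le R_n(\lambda,f)+\frac{\|f\|^2}n.$$
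*If $\mathbf c=\mathbf 1$, then also $\|f\|^2/n\le5R_n(\lambda,f)$.*

### 2.3. Noise assumption

We only ask for polynomial behaviour along rays. We assume that there are $\kappa\ge1$ and $\gamma\ge0$ such that
$$\kappa^{-1}|\mathcal M_{\mathbf c}[g](u\mathbf t)|\le|\mathcal M_{\mathbf c}[g](\mathbf t)|\le\kappa u^\gamma|\mathcal M_{\mathbf c}[g](u\mathbf t)|,\qquad \mathbf t\in\mathbb R^d,\ u\ge1,\tag{G}$$
and we set $D:=d+2\gamma$. Since $\mathcal M_{\mathbf c}[g]$ does not vanish near the origin, (G) implies that it has no zeros.

The assumption $|\mathcal M_{\mathbf c}[g](\mathbf t)|\asymp\prod_j(1+t_j^2)^{-\gamma_j/2}$ of [4] implies (G) with $\gamma=\sum_j\gamma_j$. Direct observations have $\kappa=1$ and $\gamma=0$. Dependent errors appear in Example 1.

Call a filter *monotone* if it is nonincreasing along each ray from the origin. Its dependence on the direction is arbitrary, so indicators of measurable star-shaped sets are monotone. For such filters the perturbation in (1) is harmless.

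**Lemma 1.** *Under (G), if $\lambda$ is monotone and $u\ge1$, then $b_f(\lambda_u)\le b_f(\lambda)$ and $\Delta_g(\lambda_u)\le u^{\kappa^2D}\Delta_g(\lambda)$.*

### 2.4. Regularity spaces

Let $\mathbf c=\mathbf 1$. We do not fix a scale of spaces. Instead, we call a class $\mathbb D$ of densities *stable* if, along with the density of $\mathbf X$, it contains that of $\mathbf a\mathbf X^u$ for all $\mathbf a\in\mathbb R_+^d$ and $u\ge1$. In logarithmic coordinates this means closure under shifting and spreading. The following classes are stable.

- The densities in any ellipsoid $\{\int A\,|\mathcal M_{\mathbf 1}[f]|^2\le L\}$ with $A\ge0$ nondecreasing along rays. This includes anisotropic Mellin–Sobolev ellipsoids and those of mixed smoothness.
- The densities for which $p$ lies in a Hölder, Nikolskii or Besov ball defined by derivatives or differences, with integrability index at least one, in any linear coordinates.
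- Arbitrary unions and intersections of stable classes.

An estimator is *linear* if it has the form $n^{-1}\sum_lL(\cdot,\mathbf Y_l)$ for a measurable function $L$. Histograms, Laguerre and wavelet projections, and kernel estimators with a fixed location-dependent bandwidth are linear. Let $\mathcal R_n^{\rm lin}(\mathbb D)$ be the minimax risk over $\mathbb D$ among linear estimators.

**Proposition 2.** *Let $\mathbf c=\mathbf 1$ and assume (G). Let $\mathbb O$ be the set of densities of $\mathbf a\mathbf X^u$ with $\mathbf a\in\mathbb R_+^d$ and $1\le u\le e^\delta$, where $\mathbf X\sim f$. Then*
$$R_n^\delta(f)\le\kappa^2e^{D\delta}\Big(\mathcal R_n^{\rm lin}(\mathbb O)+\frac{\|f\|^2}n\Big)\le6\kappa^2e^{D\delta}\,\mathcal R_n^{\rm lin}(\mathbb O).$$

So, up to a constant, the benchmark is as good as any linear estimator designed by someone who knows $p$ except for its location and a small error in its scale.

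### 2.5. Lower bound

**Theorem 1.** *Let $\mathbf c=\mathbf 1$ and let $\widehat f$ be any estimator. The suprema below run over all densities with $\|f\|<\infty$.*

*(i) For direct observations, all $n\ge 1$ and all $\delta\in(0,1]$,*
$$\sup_f\frac{\mathbb E\|\widehat f-f\|^2}{R_n^\delta(f)}\ge C_d^{-1}\min\{n,\log(2/\delta)\}.$$

*(ii) Let $d=1$ and $\mathcal M_1[g](t)=(1+t^2/\gamma)^{-\gamma/2}$ with $\gamma\ge2$, so that (G) holds with $\kappa=1$. For $n\ge n_0(\gamma)$,*
$$\sup_f\frac{\mathbb E\|\widehat f-f\|^2}{R_n^{1/D}(f)}\ge C^{-1}D\log D.$$

*(iii) Let $d=1$ and $\log U\sim N(0,1)$. For $n\ge n_0$,*
$$\sup_f\frac{\mathbb E\|\widehat f-f\|^2}{\inf_{T>0}\{b_f([-T,T])+\Delta_g([-T,T])/n\}}\ge C^{-1}\log n.$$

The logarithm in (i) is an analogue of the one in the oracle inequality of Donoho and Johnstone [9]. Part (iii) is related to the loss found in [20] for severely ill-posed sequence models.

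## 3. Data-driven method

Assume (G). The estimator has four parameters: a block length $0<\ell\le1/(2D)$, a threshold $\chi>0$, a proxy $\tau>0$ for $\sigma$, and an odd number $m=2k+1$ of groups. Suppose $n\ge2m$. Split $\{1,\dots,n\}$ into groups $I_1,\dots,I_m$ of sizes $N_a\ge\lfloor n/m\rfloor$, and put $v:=\tau/n$.

For $j\in\mathbb Z$ let $r_j:=e^{j\ell}$ and $B_j:=[r_j,r_{j+1})$. For a unit vector $\boldsymbol\omega$, we call $\{r\boldsymbol\omega:r\in B_j\}$ a *segment*. On this segment define
$$w(r):=\frac{r^{d-1}}{|\mathcal M_{\mathbf c}[g](r\boldsymbol\omega)|^2},\qquad V_j:=\int_{B_j}w,\qquad\langle h_1,h_2\rangle_j:=\frac1{V_j}\int_{B_j}h_1\overline{h_2}\,w,\qquad \xi_l(r):=\mathbf Y_l^{\mathbf c-\mathbf 1+ir\boldsymbol\omega}.$$
We estimate the size of the signal on the segment by
$$\widehat\theta_a:=\frac1{N_a(N_a-1)}\sum_{l\ne l'\in I_a}\langle\xi_l,\xi_{l'}\rangle_j,\qquad\widetilde s:=\operatorname*{median}_{a\le m}\sqrt{(\widehat\theta_a)_+},\qquad\widehat s:=(\widetilde s-\chi\sqrt v)_+ .$$
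On the segment we set $\widehat\lambda:=\widehat s^{\,2}/(\widehat s^{\,2}+v)$. This defines a jointly measurable random filter on $\mathbb R^d\setminus\{\mathbf 0\}$, and our estimator is
$$\widehat f:=\mathcal M_{\mathbf c}^{-1}\big[\widehat\lambda\,\widehat{\mathcal M}_{\mathbf c}/\mathcal M_{\mathbf c}[g]\big].\tag{3}$$
No maximal frequency is imposed. We put $\widehat f:=0$ if $n<2m$, or if the function in brackets is not square-integrable. The latter event has probability zero whenever the bound in Proposition 3 is finite.

For $x>0$, let $\mathcal B(x)$ be the infimum of $b_f(\lambda)+x\Delta_g(\lambda)$ over filters that are constant on every segment. For $\nu\ge1$ put
$$\varphi:=\sigma^{-1}\mathcal M_{2\mathbf c-\mathbf 1}[f_{\mathbf Y}],\qquad\mathcal N_\nu:=\frac1{(2\pi)^d}\int\frac{|\varphi|^{2\nu}}{|\mathcal M_{\mathbf c}[g]|^2}.$$
Note that $|\varphi|\le1$, and that $\mathcal N_1=\|f\|^2$ when $\mathbf c=\mathbf 1$.

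**Proposition 3.** *Assume (G), $k\ge4\nu D$ and $n\ge2m$. With $\varrho:=\max(1,\sigma/\tau)$,*
$$\mathbb E\|\widehat f-f\|^2\le\varrho\min\Big\{(1+4\chi)^2\mathcal B(v),\ 5\mathcal B\big((1+2\chi)^2v\big)\Big\}+10^3m\varrho v\Big(\frac{40m\varrho}{\chi^2}\Big)^k\Big(\frac{8\kappa^2}\ell\Big)^{D+3}\mathcal N_\nu .$$

Two choices of the parameters give the main results.

**Theorem 2.** *Let $\mathbf c=\mathbf 1$, assume (G) and let $0<\delta\le1/D$. Choose*
$$\tau=1,\qquad \ell=\delta/2,\qquad k=\lceil(D+3)\log_2(16\kappa^2/\delta)\rceil,\qquad\chi^2=80m.$$
*Then, for every $n\ge1$ and every density with $\|f\|<\infty$,*
$$\mathbb E\|\widehat f-f\|^2\le C\min\{n,\ D\log(2\kappa/\delta)\}\;R_n^\delta(f).\tag{4}$$
*Moreover, the factor is needed only on the variance:*
$$\mathbb E\|\widehat f-f\|^2\le C\inf_\lambda\sup_{1\le u\le e^\delta}\Big\{b_f(\lambda_u)+\frac{D\log(2\kappa/\delta)}n\Delta_g(\lambda_u)\Big\}.\tag{5}$$

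By Theorem 1(i), for direct observations in any fixed dimension the best possible factor in (4) has exactly the order $\min\{n,\log(2/\delta)\}$. By Theorem 1(ii), the order $D\log D$ obtained for $\kappa=1$ and $\delta=1/D$ cannot be improved as a function of $D$.

**Theorem 3.** *Let $\mathbf c\in\mathbb R^d$ and assume (G). Let $0<\varepsilon\le1$, $0<\delta\le1/D$, $\nu\ge1$ and $\tau>0$. Choose $\ell=\varepsilon\delta/5$, $\chi=\varepsilon/20$ and $k=\lceil4\nu D\rceil$. Then, for $n\ge2m$,*
$$\mathbb E\|\widehat f-f\|^2\le(1+\varepsilon)\max\Big(\frac\sigma\tau,\frac\tau\sigma\Big)\Big(R_n^\delta(f)+\frac{\|f\|^2}n\Big)+\frac{C_{\kappa,D,\nu}}{(\varepsilon\delta)^{3k}}\,\frac{\varrho^{k+1}\tau\,\mathcal N_\nu}n .$$

A misspecified $\tau$ affects the constants but not the rate.

**Remark 1.** By (G), $|\mathcal M_{\mathbf c}[g](\mathbf t)|\gtrsim(1+|\mathbf t|)^{-\gamma}$. Also $|\varphi|\le|\mathcal M_{2\mathbf c-\mathbf 1}[g]|/\mathbb E(\mathbf U^{2\mathbf c-\mathbf 2})$. Hence, if $\mathcal M_{2\mathbf c-\mathbf 1}[g]$ decays like some power of $|\mathbf t|$, then $\mathcal N_\nu$ is bounded uniformly in $f$ for large $\nu$.

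This holds whenever $\mathcal M_{\mathbf c}[g]$ decays like a power of $|\mathbf t|$ and $\mathbb E(\mathbf U^{z_0(\mathbf c-\mathbf 1)})<\infty$ for some $z_0>2$. To see this, apply the three-lines theorem to $z\mapsto e^{z^2}\mathbb E(\mathbf U^{z(\mathbf c-\mathbf 1)+i\mathbf t})$ on $1\le\operatorname{Re}z\le z_0$. In particular, it holds under the assumptions of [4, Theorem 2] with all $\gamma_j>0$.

The first consequence is adaptation over all stable classes at once.

**Corollary 1.** *Let $\mathbf c=\mathbf 1$ and assume (G).*

*(i) The estimator of Theorem 2 with $\delta=1/D$ satisfies, for every $n$ and every stable class $\mathbb D$,*
$$\sup_{f\in\mathbb D}\mathbb E\|\widehat f-f\|^2\le C\kappa^2D\log(2\kappa D)\,\mathcal R_n^{\rm lin}(\mathbb D).$$

*(ii) The estimator of Theorem 3 with $\tau=\nu=1$ and $\varepsilon=\delta=1/\log n$ satisfies*
$$\sup_{f\in\mathbb D}\mathbb E\|\widehat f-f\|^2\le(\kappa^2+o(1))\,\mathcal R_n^{\rm lin}(\mathbb D)$$
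*for every norm-bounded stable class such that $\mathcal R_n^{\rm lin}(\mathbb D)\gtrsim n^{-\beta}$ for some $\beta<1$.*

For direct observations and for the errors of Example 1 we have $\kappa=1$. The constant in (ii) is then one.

The second consequence replaces the boxes of [4] by all star-shaped sets. Its second part needs no assumption on the errors.

**Corollary 2.** *Let $\mathbf c=\mathbf 1$, and let $Q$ run over all measurable sets that are star-shaped about the origin. The following bounds hold for all $n$ and all $f$ with $\|f\|<\infty$.*

*(i) Under (G), the estimator of Theorem 2 with $\delta=1/(\kappa^2D)$ satisfies*
$$\mathbb E\|\widehat f-f\|^2\le C\inf_Q\Big\{b_f(Q)+D\log(2\kappa D)\frac{\Delta_g(Q)}n\Big\}.$$

*(ii) For every error distribution there is an estimator with*
$$\mathbb E\|\widehat f-f\|^2\le C\inf_Q\Big\{b_f(Q)+\frac{d\log(2dn)}{(2\pi)^d}\int_Q\min\Big(1,\frac1{n|\mathcal M_{\mathbf 1}[g]|^2}\Big)\Big\}.$$

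Part (ii) combines (3) with a ridge in the spirit of Hall and Meister [12]. By Theorem 1(iii), its logarithm is unavoidable for log-normal errors.

Finally, for $\mathbf c\ne\mathbf 1$ the constant $\sigma$ can be estimated without asymptotic loss. This covers the unweighted $\mathbb L^2$-risk, which corresponds to $\mathbf c=(1/2,\dots,1/2)$.

**Corollary 3.** *Assume (G). Let $\tau$ be $1/n$ plus the mean of $\mathbf Y_l^{2\mathbf c-\mathbf 2}$ over $\lceil\sqrt n\rceil$ observations. Apply the estimator of Theorem 3 to the remaining observations. If $\mathcal N_\nu<\infty$ and $\{\mathcal M_{\mathbf c}[f]\ne0\}$ has infinite measure, then*
$$\limsup_{n\to\infty}\ \mathbb E\|\widehat f-f\|^2\big/R_n^\delta(f)\le1+\varepsilon .$$

## 4. Examples

### 4.1. Errors and densities

**Example 1 (Errors with common factors).** Let $\log\mathbf U=\sum_l\Gamma_l\mathbf v_l$ for finitely many vectors $\mathbf v_l\in\mathbb R^d$. The $\Gamma_l$ are independent Gamma variables with shapes $\gamma_l$ and unit rate. If $2\langle\mathbf v_l,\mathbf c-\mathbf 1\rangle<1$ for all $l$, then
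$$|\mathcal M_{\mathbf c}[g](\mathbf t)|=\prod_l\Big((1-\langle\mathbf v_l,\mathbf c-\mathbf 1\rangle)^2+\langle\mathbf v_l,\mathbf t\rangle^2\Big)^{-\gamma_l/2}.$$
So (G) holds with $\kappa=1$ and $\gamma=\sum_l\gamma_l$, whatever the vectors $\mathbf v_l$. This covers independent uniform errors, and a single error shared by all coordinates.

It also covers the fourth simulation in [4], where $|\mathcal M_{\mathbf c}[g]|\asymp(1+|t_1|)^{-1/2}(1+|t_1+t_2|)^{-1/2}$. That decay is not of product form, as one sees by comparing the axes with the line $t_1=-t_2$.

**Example 2 (Convex cut-offs lose a power of $n$).** Let $\mathbf c=\mathbf 1$. Let the $X_j$ be independent $\mathrm{Beta}(1,\beta)$ variables with $\beta\in\mathbb N$, and let the $U_j$ be independent and uniform on $(0,1)$. With $\Pi(\mathbf t):=\prod_j(1+|t_j|)$ we have $|\mathcal M_{\mathbf 1}[f]|\asymp\Pi^{-\beta}$ and $|\mathcal M_{\mathbf 1}[g]|\asymp\Pi^{-1}$.

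The star-shaped set $Q=\{\Pi\le T\}$ has
$$b_f(Q)\asymp T^{1-2\beta}\log^{d-1}T,\qquad \Delta_g(Q)\asymp T^3\log^{d-1}T.$$
Corollary 2 therefore gives
$$\mathbb E\|\widehat f-f\|^2\lesssim n^{-(2\beta-1)/(2\beta+2)}\log^{d-1}n .$$
The exponent does not depend on $d$, although the estimator is not told that $f$ is a product.

Now let $Q$ be symmetric and convex. Each set $\{T\le t_j\le2T,\ |t_{j'}|\le1\text{ for }j'\ne j\}$ carries an amount $\asymp T^{1-2\beta}$ of $\|f\|^2$. If $b_f(Q)$ is smaller than this amount, then $Q$ meets all $d$ sets. For large $T$ it then contains a centred cube of side $\asymp T$, so $\Delta_g(Q)\gtrsim T^{3d}$. Hence every symmetric convex cut-off, in particular every box in any coordinates, has risk
$$R_n(Q,f)\gtrsim n^{-(2\beta-1)/(2\beta-1+3d)}.$$

### 4.2. Comment

The benchmark consists of linear estimators. On classes where these are suboptimal, such as sparse Besov balls, Corollary 1 gives only the linear rate. We do not know whether the remainder in Theorem 3 can be absorbed for $\mathbf c\ne\mathbf 1$. Nor do we know whether the factor in (4) must grow with $d$ for direct observations. The numerical constants have not been optimised, and we have not carried out simulations.

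## Appendix

### A.1. Preliminaries

We use four known results.

**(P1)** Beckner's inequality [2]. If $\phi(\mathbf t)=\int e^{i\langle\mathbf t,\mathbf z\rangle}p(\mathbf z)d\mathbf z$, then $(2\pi)^{-d}\int|\phi|^4\le(4/3^{3/2})^d\|p\|_{4/3}^4$.

**(P2)** The Markov–Kakutani theorem. Commuting continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space have a common fixed point.

**(P3)** [21, Theorem 2.5]. Let $J\ge4$ and let $p_0,\dots,p_J$ have pairwise distances at least $2\rho$. Suppose the laws of the sample satisfy $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le(\log J)/10$. Then every estimator has error at least $\rho$ with probability at least $1/4$ under some $\mathbb P_j$.

**(P4)** A consequence of Hoeffding's variance formula. A U-statistic of $N\ge2$ observations with real symmetric kernel $H$ has variance at most
$$\frac4N\,\mathbb E\big(\mathbb E[H(\xi_1,\xi_2)\mid\xi_1]^2\big)+\frac4{N^2}\,\mathbb E\big(H(\xi_1,\xi_2)^2\big).$$

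We also note that (G) gives, on every ray,
$$\kappa^{-2}w(r')\le w(r)\le\kappa^2(r/r')^{D-1}w(r'),\qquad0<r'\le r.\tag{6}$$

### A.2. Proofs of Section 2

**Proof of Proposition 1.** The first claim follows from (2).

Let $\mathbf c=\mathbf 1$ and $S:=|\mathcal M_{\mathbf 1}[f]|^2\le1$. Since $|\mathcal M_{\mathbf 1}[g]|\le1$, the integrand in (2) is at least
$$n^{-1}\{(1-\lambda)^2S+\lambda^2(1-S)\}\ge n^{-1}S(1-S).$$
By (P1) and Hölder's inequality, $(2\pi)^{-d}\int S^2\le\frac45\|p\|_1^2\|p\|_2^2=\frac45\|f\|^2$. Hence $R_n(\lambda,f)\ge\|f\|^2/(5n)$. ∎

**Proof of Lemma 1.** The bias bound follows from $\lambda\le\lambda_u\le1$.

On a fixed ray put $V(r):=\int_0^rw$. By (6), $V(r)\ge rw(r)/(\kappa^2D)$. Thus $(\log V)'\le\kappa^2D/r$, and so $V(ur)\le u^{\kappa^2D}V(r)$. Each level set $\{r:\lambda(r\boldsymbol\omega)^2>y\}$ is an interval starting at $0$, and passing to $\lambda_u$ dilates it by $u$. Integrate over $y$ and $\boldsymbol\omega$. ∎

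**Proof of Proposition 2.** We use an invariance argument of Hunt–Stein type in logarithmic coordinates. Put $\mathbf Z_l:=\log\mathbf Y_l$. A linear estimator of $p$ has the form $n^{-1}\sum_lL_{\mathbf Z_l}$, where $\mathbf z\mapsto L_{\mathbf z}\in\mathbb L^2(\mathbb R^d)$. Fix $\rho>\mathcal R_n^{\rm lin}(\mathbb O)$, and let $\mathcal C$ be the set of maps $L$ whose risk is at most $\rho$ throughout $\mathbb O$. This set is nonempty and convex.

Let $\bar p$ be the additive convolution of $e^{-|\cdot|}$ with the density of $\mathbf Z_1$ under $f$. Then $0<\bar p(\mathbf z+\mathbf y)\le e^{|\mathbf y|}\bar p(\mathbf z)$. Let $\mathbb H$ be the Hilbert space with squared norm $\int\|L_{\mathbf z}\|_2^2\,\bar p(\mathbf z)d\mathbf z$.

For $L\in\mathcal C$, the bias–variance decomposition gives
$$\mathbb E\|L_{\mathbf Z_1}\|_2^2\le n\rho+(\sqrt\rho+\|f\|)^2$$
under every shift of $p$. So $\mathcal C$ is bounded in $\mathbb H$. It is also closed, by Fatou's lemma along an almost everywhere convergent subsequence. Hence $\mathcal C$ is weakly compact.

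The maps $(T_{\mathbf y}L)_{\mathbf z}:=L_{\mathbf z+\mathbf y}(\cdot+\mathbf y)$ are commuting bounded operators on $\mathbb H$. They preserve $\mathcal C$, because $\mathbb O$ is invariant under shifts. By (P2) they have a common fixed point $L\in\mathcal C$. Then $\mathbf z\mapsto L_{\mathbf z}(\cdot+\mathbf z)$ agrees almost everywhere with each of its translates, so it is almost everywhere constant. Thus $L_{\mathbf z}=L_*(\cdot-\mathbf z)$ for some $L_*\in\mathbb L^2$, and the estimator is given by a multiplier.

Let $f_u$ be the density of $\mathbf X^u$. Projecting the multiplier onto $[0,1]$ gives a filter $\lambda$ with $R_n(\lambda,f_u)\le\rho$ for all $u\in[1,e^\delta]$.

Since $\mathcal M_{\mathbf 1}[f_u](\mathbf t)=\mathcal M_{\mathbf 1}[f](u\mathbf t)$, we have $b_f(\lambda_u)=u^db_{f_u}(\lambda)$ and $\|f_u\|\le\|f\|$. By (G), $\Delta_g(\lambda_u)\le\kappa^2u^D\Delta_g(\lambda)$. Proposition 1 now gives
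$$R_n(\lambda_u,f)\le\kappa^2u^D\big(\rho+\|f\|^2/n\big),\qquad\|f\|^2/n\le5\rho .$$
Let $\rho$ decrease to $\mathcal R_n^{\rm lin}(\mathbb O)$. ∎

**Proof of Theorem 1.** We construct densities of $\log\mathbf X$ from
$$\psi(z):=\frac1{2\pi}\Big(\frac{1-\cos z}{z^2}+\frac{1+\cos z}{(z-\pi)^2}\Big)\ge\frac1{\pi(|z|+\pi)^2}.$$
This is a density. Its characteristic function $\Psi(t)=(1-|t|)_+(1+e^{i\pi t})/2$ is Lipschitz and vanishes outside $(-1,1)$.

(i) Let $J:=\lceil4/\delta\rceil$ and $\eta^2:=\min\{1,(\log J)/(10n)\}$. Put
$$p_0(\mathbf z):=\prod_{l\le d}\psi(z_l),\qquad p_j(\mathbf z):=p_0(\mathbf z)\big(1+\eta\cos(3jz_1)\big),\quad1\le j\le J.$$
These are densities. The perturbations have disjoint spectra, so all squared distances are at least $\eta^2\|p_0\|_2^2/2$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le n\eta^2$. By (P3), the risk of $\widehat f$ is at least $\eta^2/C_d$ at some $p_j$.

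Let $S_j$ be the support of the characteristic function of $p_j$, and let $\lambda$ be the indicator of $\bigcup_{1\le u\le e^\delta}u^{-1}S_j$. Then $\lambda_u=1$ on $S_j$ for all these $u$. The union lies in three boxes, each of volume at most $2^{d-1}(2+3J\delta)\le17\cdot2^{d-1}$. So the benchmark at $p_j$ is at most $C_d/n$. The ratio is therefore at least $n\eta^2/C_d$, which proves (i).

(ii) and (iii) We use a two-point argument in the manner of Brown and Low [6]. Write $\phi:=\mathcal M_1[g]$. In (ii) take $T=\gamma$ and $h=1$. In (iii) take $T^2=\frac12\log n$ and $h=1/T$, with $n$ so large that $T\ge2$. Put $\Lambda:=\phi(T)^{-2}$, which equals $(1+\gamma)^\gamma$ in (ii) and $\sqrt n$ in (iii). In both cases
$$\sup_{|t-T|\le h}\big(\phi+h|\phi'|\big)\le\frac C{\sqrt\Lambda},\qquad\int_0^h\phi^{-2}\le Ch,\qquad\int_0^{T+h}\phi^{-2}\le Ch\Lambda.\tag{7}$$
In (iii) this is immediate from $\phi(t)=e^{-t^2/2}$. In (ii), we have $\phi^{-2}\le e$ on $[0,1]$, and $-(\log\phi)'=(1/t+t/\gamma)^{-1}$ is at most $2$ on $[\gamma-1,\gamma+1]$ and at least $2/5$ on $[1,\gamma+1]$.

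Let $p_0(z):=h\psi(hz)$ and $p_1:=p_0\,(1+\eta\cos(T\,\cdot))$ with $0<\eta\le1$. Let $q_0,q_1$ be the corresponding densities of $\log Y$. Since $\log U$ has mean $0$ and variance $1$, we have $\mathbb P(|\log U|\le2)\ge3/4$. Hence $q_0(z)\ge C^{-1}h/(1+h^2z^2)$. The Fourier transform of $q_1-q_0$ is
$$F(t)=\frac\eta2\,\phi(t)\Big\{\Psi\Big(\frac{t+T}h\Big)+\Psi\Big(\frac{t-T}h\Big)\Big\}.$$
By Plancherel's identity and (7),
$$\int\frac{(q_1-q_0)^2}{q_0}\le\frac Ch\int\big(|F|^2+h^2|F'|^2\big)\le\frac{C_1\eta^2}\Lambda .$$
Choose $\eta^2:=\Lambda\log\Lambda/(C_1n)$, which is at most $1$ for large $n$. Then
$$\mathbb E_0\big((d\mathbb P_1/d\mathbb P_0)^2\big)\le\Lambda,\qquad\|p_1-p_0\|_2^2=\tfrac12\eta^2h\|\psi\|_2^2\asymp\frac{h\Lambda\log\Lambda}n.$$

By (7), the cut-offs at $h$ and $T+h$ bound the denominator in (iii) by $Ch/n$ at $p_0$ and by $Ch\Lambda/n$ at $p_1$. By Lemma 1, the same bounds hold for the denominator in (ii).

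Let $M$ be the supremum in the statement. Let $A$ be the event that the estimator is at distance at least $\|p_1-p_0\|_2/2$ from $p_0$. Markov's inequality gives
$$\mathbb P_0(A)\le \frac{CM}{\Lambda\log\Lambda},\qquad \mathbb P_1(A^c)\le \frac{CM}{\log\Lambda}.$$
By the Cauchy–Schwarz inequality, $\mathbb P_1(A)^2\le\Lambda\mathbb P_0(A)\le CM/\log\Lambda$. Since $\mathbb P_1(A)+\mathbb P_1(A^c)=1$, we obtain $M\ge C^{-1}\log\Lambda$. ∎

### A.3. Proofs of Section 3

Fix a segment. Let $\pi_j:=w\mathbf 1_{B_j}/V_j$, which is a probability density, and let $\|\cdot\|_j$ be the norm of $\langle\cdot,\cdot\rangle_j$. Put
$$\mu:=\mathbb E\xi_1,\qquad s:=\|\mu\|_j,\qquad\bar\xi:=\frac1n\sum_l\xi_l,\qquad q_j:=\iint|\varphi((r-r')\boldsymbol\omega)|^2\pi_j(r)\pi_j(r')\,dr\,dr'\le1.$$
The number $q_j$ measures the correlation of the noise along the segment. The first lemma bounds the risk on one segment.

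**Lemma 2.** *Let $\alpha:=40m\varrho/\chi^2$ and $v':=(1+2\chi)^2v$. Then*
$$\mathbb E\|\widehat\lambda\bar\xi-\mu\|_j^2\le\varrho\min\Big\{(1+4\chi)^2\frac{s^2v}{s^2+v},\ 5\,\frac{s^2v'}{s^2+v'}\Big\}+10^3m\varrho v\,\alpha^kq_j^{k/2}.$$

**Proof.** *Step 1: one group.* We have $\mathbb E(\xi_1(r)\overline{\xi_1(r')})=\sigma\varphi((r-r')\boldsymbol\omega)$. Hence
$$\mathbb E\|\xi_1\|_j^2=\sigma,\qquad\mathbb E|\langle\xi_1,\xi_2\rangle_j|^2=\sigma^2q_j,\qquad\mathbb E|\langle\xi_1,\mu\rangle_j|^2\le\sigma\sqrt{q_j}\,s^2.$$
The last bound is the Cauchy–Schwarz inequality in $\mathbb L^2(\pi_j\otimes\pi_j)$.

The statistic $\widehat\theta_a$ is a U-statistic with kernel $\operatorname{Re}\langle\cdot,\cdot\rangle_j$ and mean $s^2$. Put $\eta:=\sigma\sqrt{q_j}/N_a$. By (P4), its variance is at most $4\eta s^2+4\eta^2$.

Say that group $a$ *deviates by $y$* if $|(\widehat\theta_a)_+^{1/2}-s|>y$. This implies $|\widehat\theta_a-s^2|>y\max(y,s)$. By Chebyshev's inequality, it has probability at most
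$$\min\Big\{1,\frac{4\eta}{y^2}+\frac{4\eta^2}{y^4}\Big\}\le\frac{5\eta}{y^2}\le\frac A{4y^2},\qquad A:=40m\varrho v\sqrt{q_j}.$$
Here we used $N_a\ge n/(2m)$ and $\sigma/n\le\varrho v$.

*Step 2: the median.* Let $E:=|\widetilde s-s|$, $y_0:=\chi\sqrt v$ and $\Omega:=\{E\le y_0\}$. Put $\beta:=(A/y_0^2)^k=\alpha^kq_j^{k/2}$.

If $E>y$, at least $k+1$ groups deviate by $y$. The groups are independent and $\binom{2k+1}{k+1}\le4^{k+1}$, so $\mathbb P(E>y)\le(A/y^2)^{k+1}$. Integrating this tail bound gives
$$\mathbb E(E^2\mathbf 1_{\Omega^c})\le(1+1/k)A\beta\le80m\varrho v\beta.$$

For each $a$, the event $\Omega^c$ implies that at least $k$ of the $2k$ groups other than $a$ deviate by $y_0$. The latter event is independent of group $a$. Its probability is at most $\binom{2k}k(A/(4y_0^2))^k\le\beta$. In particular, $\mathbb P(\Omega^c)\le\beta$.

Let $\zeta:=\bar\xi-\mu$ and $S_a:=\sum_{l\in I_a}(\xi_l-\mu)$. Then $\|\zeta\|_j^2\le mn^{-2}\sum_a\|S_a\|_j^2$. The independence just noted gives
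$$\mathbb E(\|\zeta\|_j^2\mathbf 1_{\Omega^c})\le\frac m{n^2}\sum_aN_a\sigma\beta\le m\varrho v\beta.$$

*Step 3: the loss on $\Omega^c$.* Since $(1-\widehat\lambda)\widehat s\le\sqrt v/2$ and $|s-\widehat s|\le E+y_0$, we always have
$$\|\widehat\lambda\bar\xi-\mu\|_j\le(1-\widehat\lambda)s+\widehat\lambda\|\zeta\|_j,\qquad(1-\widehat\lambda)s\le\tfrac12\sqrt v+E+y_0.\tag{8}$$
On $\Omega^c$ the squared loss is therefore at most $3(v/4+4E^2+\|\zeta\|_j^2)$. By Step 2, its expectation on $\Omega^c$ is at most $10^3m\varrho v\beta$.

*Step 4: the loss on $\Omega$.* On $\Omega$ we have $s-2y_0\le\widehat s\le s$. With $\lambda_*:=s^2/(s^2+v)$ this gives
$$0\le\lambda_*-\widehat\lambda=\frac{v(s^2-\widehat s^{\,2})}{(s^2+v)(\widehat s^{\,2}+v)}\le\frac{4\chi s\sqrt v}{s^2+v}.$$
Moreover,
$$\mathbb E\|\lambda_*\bar\xi-\mu\|_j^2\le\varrho\,\frac{s^2v}{s^2+v},\qquad \mathbb E\|\bar\xi\|_j^2\le\varrho(s^2+v).$$
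Minkowski's inequality, applied to $\widehat\lambda\bar\xi-\mu=(\lambda_*\bar\xi-\mu)-(\lambda_*-\widehat\lambda)\bar\xi$, gives the first term of the minimum.

For the second term use (8). On $\Omega$ we have $(1-\widehat\lambda)s\le\min\{s,(2\chi+\frac12)\sqrt v\}$ and $\widehat\lambda\le\lambda_*$. Also
$$\lambda_*\big(\mathbb E\|\zeta\|_j^2\big)^{1/2}\le\sqrt\varrho\,\min\{s/2,\sqrt v\}.$$
So the expected squared loss on $\Omega$ is at most $\frac94\varrho\min\{s^2,v'\}\le5\varrho\,s^2v'/(s^2+v')$. ∎

The second lemma sums the error terms over all scales of one ray.

**Lemma 3.** *Let $K:=8\kappa^2/\ell$ and $N:=\int_0^\infty|\varphi(r\boldsymbol\omega)|^{2\nu}w(r)\,dr$. If $k\ge4\nu D$, then*
$$\sum_{j\in\mathbb Z}V_j\,q_j^{k/2}\le K^{D+3}N.$$

**Proof.** We have $N>0$, and we may assume $N<\infty$. Put $x_j:=r_jw(r_j)$.

Since $\ell\le1/(2D)$, (6) shows that the values of $w$ on $B_j$ differ by a factor of at most $2\kappa^2$. Also $\ell r_j\le|B_j|\le\frac32\ell r_j\le r_j$. Therefore
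$$\pi_j\le\frac{2\kappa^2}{\ell r_j},\qquad V_j\le3\kappa^2\ell x_j.$$
By Jensen's inequality and the evenness of $|\varphi|$,
$$q_j^\nu\le\iint|\varphi((r-r')\boldsymbol\omega)|^{2\nu}\pi_j(r)\pi_j(r')\,dr\,dr'\le\frac{4\kappa^2}{\ell r_j}\int_0^{r_j}|\varphi(r\boldsymbol\omega)|^{2\nu}dr.$$

Let $u:=(\kappa^2N/x_j)^{1/D}$. We claim that the last integral is at most $2ur_j$. For $u\ge1$ this follows from $|\varphi|\le1$. For $u<1$, the interval $(0,ur_j)$ contributes at most $ur_j$. On $[ur_j,r_j]$, (6) gives $w(r)\ge\kappa^{-2}u^{D-1}w(r_j)$. So this part contributes at most $\kappa^2u^{1-D}N/w(r_j)=ur_j$, which proves the claim.

Hence $q_j^\nu\le Ku$. With $T:=\kappa^2K^DN$, and since $q_j\le1$ and $k/2\ge2\nu D$, we get
$$q_j^{k/2}\le\min(1,T/x_j)^2.$$

By (6), $x_{j+h}\ge\kappa^{-2}e^{h\ell}x_j$ for all integers $h\ge0$. So there is a largest index $J$ with $x_J\le T$, and
$$x_j\le\kappa^2e^{-(J-j)\ell}T\quad(j\le J),\qquad T^2/x_j\le\kappa^2e^{-(j-J-1)\ell}T\quad(j>J).$$
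Summing the two geometric series gives
$$\sum_jV_jq_j^{k/2}\le3\kappa^2\ell\cdot\frac{2\kappa^2T}{1-e^{-\ell}}\le12\kappa^6K^DN\le K^{D+3}N.\qquad∎$$

**Proof of Proposition 3.** In polar coordinates,
$$\frac1{(2\pi)^d}\int\Big|\frac{\widehat\lambda\,\widehat{\mathcal M}_{\mathbf c}}{\mathcal M_{\mathbf c}[g]}-\mathcal M_{\mathbf c}[f]\Big|^2=\frac1{(2\pi)^d}\int_{\mathbb S^{d-1}}\sum_jV_j\|\widehat\lambda\bar\xi-\mu\|_j^2\,d\boldsymbol\omega .$$
Take expectations by Tonelli's theorem and apply Lemma 2 to each segment. Lemma 3 bounds the error terms, because $(2\pi)^{-d}\int N\,d\boldsymbol\omega=\mathcal N_\nu$.

For the main terms, note that $s^2x/(s^2+x)\le(1-\lambda)^2s^2+\lambda^2x$ for every number $\lambda$ and every $x>0$. For a filter that is constant on segments,
$$\frac1{(2\pi)^d}\int_{\mathbb S^{d-1}}\sum_jV_j\{(1-\lambda)^2s^2+\lambda^2x\}\,d\boldsymbol\omega=b_f(\lambda)+x\Delta_g(\lambda).$$
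Take $x=v$ or $x=v'$, and then the infimum over such filters. ∎

The last lemma passes from filters that are constant on segments to arbitrary ones.

**Lemma 4.** *For $\ell<\delta$ and $x>0$,*
$$\mathcal B(x)\le\frac\delta{\delta-\ell}\,\inf_\lambda\sup_{1\le u\le e^\delta}\{b_f(\lambda_u)+x\Delta_g(\lambda_u)\}.$$

**Proof.** Let $\lambda$ be a filter and $y\in[0,\delta-\ell]$. Define $\lambda^{(y)}(r\boldsymbol\omega):=\lambda(e^{-y}r_j\boldsymbol\omega)$ for $r\in B_j$. This filter is constant on segments.

At a fixed point $\mathbf t=r\boldsymbol\omega$ we have $\lambda^{(y)}(\mathbf t)=\lambda(e^{-y'}\mathbf t)$, where $y'=y+\log(r/r_j)\in[0,\delta]$. The functional $G:=b_f+x\Delta_g$ is the integral of a nonnegative function of $(\mathbf t,\lambda(\mathbf t))$. So Tonelli's theorem gives
$$(\delta-\ell)\,\mathcal B(x)\le\int_0^{\delta-\ell}G(\lambda^{(y)})\,dy\le\int_0^\delta G(\lambda_{e^{y'}})\,dy'\le\delta\sup_{1\le u\le e^\delta}G(\lambda_u).\qquad∎$$

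**Proof of Theorem 2.** We have $m\le CD\log(2\kappa/\delta)$. Since $|\mathcal M_{\mathbf 1}[f]|\le|\mathcal M_{\mathbf 1}[g]|^{-1}$ and $1\le2(1-\lambda)^2+2\lambda^2$, every filter satisfies
$$\|f\|^2\le2b_f(\lambda)+2\Delta_g(\lambda).\tag{9}$$

If $n<2m$, the risk equals $\|f\|^2$. Then (5) follows from (9), and (4) follows from $\|f\|^2\le5nR_n^\delta(f)$.

Let $n\ge2m$. We apply Proposition 3 with $\nu=1$, which is allowed because $K=16\kappa^2/\delta\ge16$ gives $k\ge4D$. Here $\varrho=1$, $\alpha=1/2$, $\alpha^kK^{D+3}\le1$ and $\mathcal N_1=\|f\|^2$. Hence
$$\mathbb E\|\widehat f-f\|^2\le C\,\mathcal B(m/n)+10^3\,\frac mn\|f\|^2\le C\,\mathcal B(m/n),$$
where the last step uses (9) and $m\le n$. Lemma 4 now gives (5).

By Proposition 1, $b_f(\lambda)+m\Delta_g(\lambda)/n\le6mR_n(\lambda,f)$ for every filter. Together with Lemma 4 and $m\le n$, this gives (4). ∎

**Proof of Theorem 3.** We have $\varrho\,\mathcal B(\tau/n)\le\max(\sigma/\tau,\tau/\sigma)\,\mathcal B(\sigma/n)$. Lemma 4 and Proposition 1 give
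$$\mathcal B(\sigma/n)\le(1-\varepsilon/5)^{-1}\big(R_n^\delta(f)+\|f\|^2/n\big).$$
Insert this into the first bound of Proposition 3, and use $(1+\varepsilon/5)^2/(1-\varepsilon/5)\le1+\varepsilon$. The remainder depends on $\varepsilon$ and $\delta$ through $\varepsilon^{-2k}(\varepsilon\delta)^{-D-3}$. This is at most $(\varepsilon\delta)^{-3k}$, because $D+3\le k$. ∎

**Proof of Corollary 1.** If $f\in\mathbb D$, then $\mathbb O\subseteq\mathbb D$, so $\mathcal R_n^{\rm lin}(\mathbb O)\le\mathcal R_n^{\rm lin}(\mathbb D)$. Part (i) follows from (4) and Proposition 2.

For (ii), Theorem 3 and Proposition 2 bound the risk by
$$(1+\varepsilon)\kappa^2e^{D\delta}\,\mathcal R_n^{\rm lin}(\mathbb D)+C_{\kappa,D}(\log n)^{6k}\,\|f\|^2/n.$$
The last term is $o(\mathcal R_n^{\rm lin}(\mathbb D))$, uniformly on $\mathbb D$. ∎

**Proof of Corollary 2.** Part (i) follows from (5) and Lemma 1.

For (ii), let $Z:=\{|\mathcal M_{\mathbf 1}[g]|<n^{-1/2}\}$. Put $G:=n^{-1/2}$ on $Z$ and $G:=\mathcal M_{\mathbf 1}[g]$ elsewhere. Then $|G|$ is continuous with values in $[n^{-1/2},1]$. So it satisfies (G) with $\kappa=\sqrt n$ and $\gamma=0$.

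Use the estimator of (i) with $G$ in place of $\mathcal M_{\mathbf 1}[g]$, and let $\widetilde f:=\mathcal M_{\mathbf 1}^{-1}[\mathcal M_{\mathbf 1}[f_{\mathbf Y}]/G]$. The proofs of (5) and Lemma 1 use only that the divisor has a continuous positive modulus satisfying (G), and that the transform of the target is $\mathcal M_{\mathbf 1}[f_{\mathbf Y}]$ divided by it. They therefore apply to $G$ and $\widetilde f$.

We have $|\mathcal M_{\mathbf 1}[\widetilde f]|\le|\mathcal M_{\mathbf 1}[f]|$ and
$$\frac1{n|G|^2}=\min\Big\{1,\frac1{n|\mathcal M_{\mathbf 1}[g]|^2}\Big\}.$$
So $\mathbb E\|\widehat f-\widetilde f\|^2$ satisfies the asserted bound. Finally, for every $Q$,
$$\|\widetilde f-f\|^2\le\frac4{(2\pi)^d}\int_Z|\mathcal M_{\mathbf 1}[f]|^2\le4b_f(Q)+\frac{4|Q\cap Z|}{(2\pi)^d}.$$
This also satisfies the asserted bound, because the minimum above equals $1$ on $Z$. ∎

**Proof of Corollary 3.** By the law of large numbers, $\mathbb E|\tau-\sigma|\to0$. The summands of $\tau$ are nonnegative, so Chernoff's bound gives $\mathbb P(\tau<\sigma/2)\le e^{-\eta\sqrt n}$ for some $\eta=\eta(f,g)>0$. Since $\tau\ge1/n$, it follows that
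$$\mathbb E\max(\sigma/\tau,\tau/\sigma)\to1,\qquad\mathbb E(\varrho^{k+1}\tau)=O(1).$$

Apply Theorem 3 conditionally on $\tau$, with sample size $n'=n-\lceil\sqrt n\rceil$. By (2), $R_{n'}^\delta(f)\le(n/n')R_n^\delta(f)$. So the risk is at most $(1+\varepsilon+o(1))R_n^\delta(f)+O(1/n)$.

It remains to show that $nR_n^\delta(f)\to\infty$. By Proposition 1,
$$nR_n^\delta(f)+\|f\|^2\ge\frac1{2(2\pi)^d}\int\min\Big\{n|\mathcal M_{\mathbf c}[f]|^2,\frac\sigma{|\mathcal M_{\mathbf c}[g]|^2}\Big\}.$$
The right side tends to infinity by monotone convergence, because $\mathcal M_{\mathbf c}[g]$ is bounded and $\{\mathcal M_{\mathbf c}[f]\ne0\}$ has infinite measure. ∎

## References

[1] S. Ammous, J. Dedecker, C. Duval, Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences, arXiv:2305.13572 (2023).

[2] W. Beckner, Inequalities in Fourier analysis, Ann. of Math. 102 (1975) 159–182.

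[3] D. Belomestny, A. Goldenshluger, Nonparametric density estimation from observations with multiplicative measurement errors, Ann. Inst. Henri Poincaré Probab. Stat. 56 (2020) 36–67.

[4] S. Brenner Miguel, Anisotropic spectral cut-off estimation under multiplicative measurement errors, arXiv:2107.02120 (2021).

[5] S. Brenner Miguel, F. Comte, J. Johannes, Spectral cut-off regularisation for density estimation under multiplicative measurement errors, Electron. J. Stat. 15 (2021) 3551–3573.

[6] L. D. Brown, M. G. Low, A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24 (1996) 2524–2535.

[7] L. Cavalier, A. B. Tsybakov, Sharp adaptation for inverse problems with random noise, Probab. Theory Related Fields 123 (2002) 323–354.

[8] F. Comte, C. Lacour, Anisotropic adaptive kernel deconvolution, Ann. Inst. Henri Poincaré Probab. Stat. 49 (2013) 569–609.

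[9] D. L. Donoho, I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, Biometrika 81 (1994) 425–455.

[10] S. Efromovich, Adaptive estimation of and oracle inequalities for probability densities and characteristic functions, Ann. Statist. 36 (2008) 1127–1155.

[11] S. Efromovich, M. S. Pinsker, Learning algorithm for nonparametric filtering, Autom. Remote Control 45 (1984) 1434–1440.

[12] P. Hall, A. Meister, A ridge-parameter approach to deconvolution, Ann. Statist. 35 (2007) 1535–1558.

[13] E. Joly, G. Lugosi, Robust estimation of U-statistics, Stochastic Process. Appl. 126 (2016) 3760–3773.

[14] O. V. Lepski, T. Willer, Oracle inequalities and adaptive estimation in the convolution structure density model, Ann. Statist. 47 (2019) 233–287.

[15] M. Lerasle, R. I. Oliveira, Robust empirical mean estimators, arXiv:1112.3914 (2011).

[16] F. O'Sullivan, Y. Pawitan, Multidimensional density estimation by tomography, J. Roy. Statist. Soc. Ser. B 55 (1993) 509–521.

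[17] P. Rigollet, Adaptive density estimation using the blockwise Stein method, Bernoulli 12 (2006) 351–370.

[18] P. Rigollet, A. B. Tsybakov, Linear and convex aggregation of density estimators, Math. Methods Statist. 16 (2007) 260–280.

[19] C. J. Stone, An asymptotically optimal window selection rule for kernel density estimates, Ann. Statist. 12 (1984) 1285–1297.

[20] A. B. Tsybakov, On the best rate of adaptive estimation in some inverse problems, C. R. Acad. Sci. Paris Sér. I Math. 330 (2000) 835–840.

[21] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[22] G. S. Watson, M. R. Leadbetter, On the estimation of the probability density, I, Ann. Math. Statist. 34 (1963) 480–491.
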